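# Removing Hindsight Bias in Resource Management with Arbitrarily Correlated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Resource management systems often learn from a planner that optimizes past demand in hindsight. When demand is correlated over time, following such a planner can fail even though some online policy nearly matches it. We show how to remove this failure for accept/reject problems with finitely many request types and a sharp hindsight optimum. These include multi-secretary problems and network airline revenue management with generic fares.

Let $G$ be the gap between the hindsight optimum and the optimal online policy. For every input process, one round of imitation loses $O(G+1)$ against the optimal policy. Alternating imitation with planning reduces the loss to $\varepsilon G+O(1)$, in a number of rounds that depends on neither the horizon nor the input process. Given a simulator, this is a polynomial-time approximation scheme for the smallest achievable regret against hindsight, up to an additive constant. Earlier polynomial-time schemes for general correlations have error proportional to the horizon.

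## 1 Introduction

An airline selling seats and a cloud provider admitting virtual machines face the same difficulty. They know how each decision changes their remaining capacity, but they do not know what demand will come next. Sinclair et al. (2023) model such systems as Markov decision processes with exogenous inputs (Exo-MDPs). They propose to learn from a *hindsight planner*, which optimizes decisions for a complete demand trace.

Their method imitates the *Bayes Selector*, the policy that takes the action with the best expected hindsight value. Its loss is governed by a quantity they call hindsight bias. The bias is small in several problems with independent arrivals. Their motivating workloads are strongly correlated, however, and they leave the design of methods robust to the bias for future work.

The natural yardstick for this question is the **hindsight gap** $G=V^\dagger-V^\star$, the expected amount by which the planner beats the optimal online policy. Over a horizon $T$, it may be bounded, of order $\sqrt T$, or linear. A small gap says that good online behavior resembling the planner's exists. We ask whether that behavior can be recovered with no assumption on the input process.

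For admission problems with a sharp hindsight optimum, we prove that it can.

- **The Bayes Selector does not suffice.** It can lose $\Omega(\sqrt T)$ in a multi-secretary problem with $G\le 1/3$ (Proposition 1).
- **One round is optimal up to a constant factor.** A balancing rule that imitates the planner's acceptance counts loses $O(G+1)$ under every input process (Theorem 3).
- **A constant number of rounds removes the factor.** Revising the planner's labels and imitating again reduces the loss to $\varepsilon G+O(1)$ (Theorem 4). This is our main result.
- **More than hindsight values is needed.** No rule that sees only the conditional law of total demand achieves this guarantee (Theorem 5).

The upper bounds rest on an analogue of Jensen's inequality for imitation. The balancing policy is at least as close as the planner to *every* online policy, under *every* convex loss (Theorem 2).

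## 2 Related Work

**Hindsight optimization.** Acting on expected hindsight values goes back at least to Chong et al. (2000). Mercier and Van Hentenryck (2007) bound its loss by local losses along a worst-case decision sequence. Sinclair et al. (2023) need only the states visited by the Bayes Selector. Besbes et al. (2022) compare a simulation-based version with the per-step losses of a reference policy. Proposition 1 shows that such bounds cannot be replaced by a multiple of $G+1$.

**Regret against hindsight.** With finitely many types and independent arrivals, constant regret is attainable (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera and Banerjee, 2021). These proofs use concentration of future demand. For particular correlated models, Aouad and Ma (2023) and Jiang (2023) obtain a constant fraction of the optimal revenue.

**General correlations.** The closest results are those of Cetin et al. (2025) and Zhang and Jaillet (2025), preceded for optimal stopping by Chen and Goldberg (2018). They obtain error $\varepsilon T$ by nested simulation, at a cost exponential in a power of $1/\varepsilon$. We use the same kind of simulator and the same idea of evaluating iterates recursively. Their models do not require finitely many types or sharpness. However, when $G\le T^{1-c}$, their bounds require $\exp(T^{\Omega(1)})$ simulations to reach error $O(G+1)$.

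**Techniques.** Our imitation rule is the dual-balancing rule from inventory theory (Levi et al., 2007, 2008), applied to the planner's counts. Theorem 2 strengthens the factor-two argument of those papers to a comparison that can be iterated. Alternating scenario-wise planning with a non-anticipativity step is the idea behind progressive hedging (Rockafellar and Wets, 1991). We also use averaged iterations (Krasnosel'skii, 1955) and the quantile form of the continuous ranked probability score (Gneiting and Ranjan, 2011).

## 3 Problem Setting and Definitions

### 3.1 Exo-MDPs with Admission Decisions

A trace $\xi=(\xi_1,\dots,\xi_T)$ has an arbitrary distribution on $\Xi^T$. We take $\Xi$ finite, and no bound depends on its size. The input $\xi_t$ contains a request type $j_t\in[J]$ and any side information. The agent sees $\xi_t$ and then accepts or rejects the request.

Let $V^\pi$ be the expected total reward of a policy $\pi$. Let $\pi^\star$ be a deterministic optimal policy, with value $V^\star$, and define
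$$\mathrm{Regret}(\pi)=V^\star-V^\pi .$$

Write $N_t(j)$ for the number of type-$j$ requests up to time $t$. A **plan** is a sequence of fractional acceptance counts
$$n_0=0,\qquad n_t=n_{t-1}+u_te_{j_t},\qquad u_t\in[0,1],$$
where $e_j$ is the $j$th unit vector. Its rejection counts are $\bar n_t=N_t-n_t$. Its final value lies in the box $\mathcal B=\prod_j[0,N_T(j)]$. A plan is *non-anticipatory* if $n_t$ depends only on $\xi_{\le t}$ and private randomness. Let $n^\star$ be the integer plan of $\pi^\star$.

### 3.2 Hindsight Planner

**Assumption 1.** There are constants $L,\kappa\ge1$ and $c_0\ge0$ with the following property. For each trace, the planner has a concave objective $R:\mathcal B\to\mathbb R$ that is $L$-Lipschitz in $\|\cdot\|_1$, with maximizer $q^\dagger$, such that:

- **(a) Relaxation.** A policy with final acceptance counts $n$ earns at most $R(n)$.
- **(b) Execution.** Every non-anticipatory plan $n$ can be executed by a policy that earns at least $R(n_T)-c_0$.
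- **(c) Sharpness.** The loss $\ell(n):=R(q^\dagger)-R(n)$ satisfies $\ell(n)\ge\|n-q^\dagger\|_1/\kappa$ on $\mathcal B$.

These conditions concern the deterministic planning problem and say nothing about the input distribution. We verify them for airline revenue management in §7.

**Definition 1.** The hindsight gap is $G=V^\dagger-V^\star$, where $V^\dagger=\mathbb E\,R(q^\dagger)$.

Thus $G$ is the smallest regret against hindsight that any policy achieves. By (a) and (c),
$$\mathbb E\,\ell(n^\star_T)\le G,\qquad \mathbb E\|n_T^\star-q^\dagger\|_1\le\kappa G. \tag{1}$$

### 3.3 Labels and Forecasts

A **label** is a random vector $q\in\mathcal B$. It may depend on the whole trace and on additional randomness. We write $\bar q=N_T-q$. The basic example is $q^\dagger$.

A **forecast** of $q$ at time $t$ estimates the conditional distribution functions of $q(j_t)$ and $\bar q(j_t)$ given $\xi_{\le t}$. It is computed from $\xi_{\le t}$ and from randomness independent of $(\xi,q)$. Let $\delta_t$ be the larger of its two sup-norm errors. The forecasts have *accuracy* $\delta$ if $\sum_t\mathbb E\,\delta_t\le T\delta$.

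Forecasts can be learned from labeled historical traces. They can also be computed with a *simulator*, which samples a complete trace conditional on any given prefix.

## 4 Using Hindsight under Correlation: An Example

In the multi-secretary problem, the agent hires at most $B$ of $T$ candidates and earns the sum of their abilities. The Bayes Selector $\pi^\dagger$ takes the action with the smallest expected drop in hindsight value from its current state.

**Proposition 1.** *For each integer $b\ge2$, there is a multi-secretary instance with abilities $\{1/3,2/3,1\}$ and $T=b(b+2)$ such that $G\le1/3$ and $\mathrm{Regret}(\pi^\dagger)\ge (b-1)/5-1/3$.*

*Proof.* Call the abilities low, medium and high, and set $B=T-b$. Let $U$ be the minimum of $b+1$ and a geometric variable on $\{1,2,\dots\}$ with success probability $1/b$.

The trace begins with $U$ blocks of $b$ medium candidates. High candidates follow until time $T-b$. Independently of $U$, the last $b$ candidates are all low with probability $1/b$ and all high otherwise.

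The planner rejects the $b$ worst candidates. Rejecting just the first $b$ loses $b/3$ with probability $1/b$ and otherwise loses nothing. Hence $G\le1/3$.

Consider a medium candidate in block $i\le b$, with nobody rejected so far. Rejecting loses $1/3$ when the last block is low, which has probability $1/b$. Accepting loses $1/3$ when $U=i$ and the last block is high, which has conditional probability $(1-1/b)/b$. So $\pi^\dagger$ accepts.

With probability at least $(1-1/e)(1-1/b)$, we have $U\le b$ and a high last block. The Bayes Selector then accepts every medium candidate and falls at least $b/3$ short of the planner. Therefore $V^\dagger-V^{\pi^\dagger}\ge(b-1)/5$. ∎

The Bayes Selector keeps choosing the slightly smaller risk, and those risks accumulate. This suggests incurring the two risks at equal rates.

## 5 Hindsight Balancing

### 5.1 Imitating a Label

Fix a label $q$, and suppose that type $j$ arrives at time $t$. Accepting a fraction $u$ adds the following amounts of excess acceptance and excess rejection:
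$$o_t=\int_{n_{t-1}(j)}^{n_{t-1}(j)+u}\mathbf 1\{q(j)\le x\}\,dx,\qquad
\bar o_t=\int_{\bar n_{t-1}(j)}^{\bar n_{t-1}(j)+1-u}\mathbf 1\{\bar q(j)\le x\}\,dx. \tag{2}$$

The plan $\mathrm{Balance}(q)$ chooses the smallest $u\in[0,1]$ for which $o_t$ and $\bar o_t$ have equal forecast means. Such a $u$ exists by continuity, since $o_t=0$ at $u=0$ and $\bar o_t=0$ at $u=1$. The plan uses only forecasts, so it is non-anticipatory.

### 5.2 Revising the Labels

To improve on one round, we ask the planner for labels that remain good in hindsight but lie closer to what the imitator did. The revised labels are distributions, which allows us to measure progress on the same scale as $G$.

Let $\mathcal Q$ consist of $q^\dagger$ and the integer points of $\mathcal B$. Represent a distribution $\rho$ on $\mathcal B$ by its marginal survival functions, with the norm
$$F_\rho(j,x)=\rho\{q:q(j)>x\},\qquad \|F\|^2=\sum_j\int_0^TF(j,x)^2\,dx .$$
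For point masses at $q$ and $q'$,
$$\|F_q-F_{q'}\|^2=\|q-q'\|_1. \tag{3}$$

We also need to turn a distribution back into one vector. The ordinary mean is unsuitable, because a long, thin tail can move it while barely changing $F_\rho$ in this norm. For $0<\sigma\le1/4$, let $\mu_\sigma(F)$ be the coordinatewise trimmed mean, which averages the quantiles at levels in $(\sigma,1-\sigma)$.

Given $\varepsilon\in(0,1]$, set
$$\gamma=\frac\varepsilon4,\quad \chi=10JL\kappa,\quad I=\Big\lceil\chi\ln\frac\chi\gamma\Big\rceil,\quad \tau=2^{-I-2},\quad \lambda=\frac{\gamma\tau}{16L^2\kappa},\quad M=\Big\lceil\frac{\kappa}{\gamma\lambda}\Big\rceil. \tag{4}$$
We use the mixture of trimmed means
$$\mu=\sum_{i=0}^Ip_i\,\mu_{2^{-i-2}},\qquad p_i\propto(1-1/\chi)^{-i},\qquad \sum_ip_i=1. \tag{5}$$

> **Algorithm 1: Iterated Hindsight Balancing**
>
> 1. On each trace, let $\rho_0$ be the point mass at $q^\dagger$. Write $F_k=F_{\rho_k}$.
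> 2. For $k=0,\dots,M-1$:
>    - **Imitate.** For $\theta\in(0,1)$, let $q^{k,\theta}$ be the vector of marginal $\theta$-quantiles of $\rho_k$, and let $n^{k,\theta}=\mathrm{Balance}(q^{k,\theta})$. Let $H_{k,t}(j,x)$ be the Lebesgue measure of $\{\theta:n_t^{k,\theta}(j)>x\}$, and put $H_k=H_{k,T}$.
>    - **Plan.** On each trace, choose
>    $$\rho_{k+1}\in\arg\min_{\rho\in\Delta(\mathcal Q)}\ \lambda\,\mathbb E_{q\sim\rho}\ell(q)+\Big\|F_\rho-\frac{F_k+H_k}2\Big\|^2. \tag{6}$$
> 3. Draw $k$ uniformly from $\{0,\dots,M-1\}$ and execute the plan $n_t=\mu(H_{k,t})$.

Step 3 defines a valid plan. When type $j$ arrives, every $n^{k,\theta}_t(j)$ increases by an amount in $[0,1]$. The same is therefore true of every quantile of this family, and of every average of its quantiles. The other coordinates do not change.

The algorithm never enumerates traces. With a simulator, labels are computed recursively, only on the traces sampled for forecasts.

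## 6 Theoretical Guarantees

We first state the imitation inequality. Proofs are in Appendix A.

**Theorem 2.** *Let $q$ be any label, let $n=\mathrm{Balance}(q)$, and let $n'$ be any deterministic non-anticipatory plan. With exact forecasts, for every type $j$ and every convex $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\varphi\big(n_T(j)-n'_T(j)\big)\le\mathbb E\,\varphi\big(q(j)-n'_T(j)\big).$$
*With forecasts of accuracy $\delta$ and a convex $1$-Lipschitz $\varphi$, the sum of these inequalities over $j$ holds with $T\delta$ added on the right.*

The rule knows neither $n'$ nor $\varphi$. Taking $n'=n^\star$ gives our first regret bound.

**Theorem 3.** *Under Assumption 1, let $\pi$ execute $\mathrm{Balance}(q^\dagger)$ with forecasts of accuracy $\delta$. For every input distribution,*
$$\mathrm{Regret}(\pi)\le L\kappa G+c_0+LT\delta .$$
*With a simulator, $9T^3$ simulated traces and planner calls suffice for $T\delta\le1$.*

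This version can also be trained on a dataset $\mathcal D$ of independent traces, with one planner call per trace. Suppose a finite class $\mathcal H$ contains the true map from prefixes to conditional laws of $(q^\dagger,N_T)$. Maximum likelihood at each step then gives $\delta\le\sqrt{2\ln(T|\mathcal H|/p)/|\mathcal D|}$ with probability $1-p$.

Our main result replaces $L\kappa$ by an arbitrarily small factor.

**Theorem 4.** *Under Assumption 1, let $\pi$ be the policy of Algorithm 1, with forecasts of accuracy $\delta$ for every $k$ and $\theta$. For every input distribution,*
$$\mathrm{Regret}(\pi)\le\varepsilon G+c_0+2T\delta/\lambda .$$
*The number of rounds is $M=(\chi/\varepsilon)^{O(\chi)}$, independent of $T$ and of the input distribution. With a simulator and $S=\lceil36T^2/\lambda^2\rceil$ samples per forecast,*
$$V^\dagger-V^\pi\le(1+\varepsilon)\,G+c_0+1 .$$
*One episode uses at most $(TS+2)^M$ simulator calls and at most that many optimizations. Each optimization is a hindsight problem or a convex quadratic program with at most $(T+1)^J+1$ variables.*

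For fixed $\varepsilon,J,L,\kappa$, the cost is polynomial in $T$. The exponent is large, so Theorem 3 describes the more practical method.

We next show why one round cannot give this guarantee. Call a policy *order-blind* if its decision at time $t$ depends on the input distribution only through the conditional laws of $N_T$ given $\xi_{\le s}$, for $s\le t$. In the multi-secretary problem, these laws determine the distribution of every hindsight value at the current time. The Bayes Selector, re-solving with expected demand, and $\mathrm{Balance}(q^\dagger)$ are all order-blind.

**Theorem 5.** *Fix $\alpha\in(0,1/16]$ and the abilities $\{1/2,\,1-\alpha,\,1-\alpha^{3/2},\,1\}$. There is $c_\alpha>0$ such that, for every $T$ divisible by three, every order-blind policy has a multi-secretary instance with*
$$V^\dagger-V^\pi\ge\frac{G}{5\sqrt\alpha}+c_\alpha T .$$

Finally, the one-round guarantee extends to $K$ actions per request. Plans now count pairs $(j,a)$, and $\mathcal B=\{q\ge0:\sum_aq(j,a)=N_T(j)\text{ for all }j\}$. Balancing splits each request so that all $K$ excesses, defined as in (2), have equal forecast means. Here $\delta_t$ is the largest of the $K$ forecast errors.

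**Theorem 6.** *Under Assumption 1 with $K$ actions, the policy that executes $\mathrm{Balance}(q^\dagger)$ satisfies*
$$V^\dagger-V^\pi\le KL\kappa G+c_0+2(K+1)LT\delta.$$

## 7 Applications

### 7.1 Airline Revenue Management

There are $m$ resources with capacities $B\ge0$. Accepting type $j$ earns $r_j\in(0,1]$ and consumes column $j$ of a nonzero matrix $A\ge0$. Capacities may never be exceeded. The planner solves
$$\max\{r^\top q:\ Aq\le B,\ 0\le q\le N_T\}. \tag{7}$$

Call $r$ *generic* if (7) has a unique solution for all $B,N_T\ge0$. Non-uniqueness forces $r$ to be orthogonal to an edge of the feasible polytope, and $A$ allows only finitely many edge directions. Hence all fares outside finitely many hyperplanes are generic. No nondegeneracy is required of the capacities or the demand.

**Corollary 7.** *Fix $A$ and generic $r$. There is a constant $C=C(A,r)$ such that the following hold for all horizons, capacities and arrival processes, given a simulator.*

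1. *One round of balancing achieves $\mathrm{Regret}(\pi)\le C(G+1)$ with $O(T^3)$ solves of (7).*
2. *For each fixed $\varepsilon\in(0,1]$, Algorithm 1 achieves $\mathrm{Regret}(\pi)\le\varepsilon G+C$ at a cost polynomial in $T$.*

Rounding $q^\dagger$ down loses at most $J$, so the corollary also holds when $G$ is defined by the integer planner. In particular, whenever some policy has bounded regret against hindsight, so does one round of balancing.

### 7.2 Multi-Secretary Problems

This is the case $m=1$, $A=(1,\dots,1)$. Distinct positive abilities are always generic, because the unique optimum fills the budget in decreasing order of ability. Corollary 7 therefore covers every finite set of positive abilities. On the instances of Proposition 1, it gives regret $O(1)$.

### 7.3 VM Admission

Suppose that virtual machines request pooled CPU and memory over announced intervals, from a fixed catalog of sizes and time slots. Treating each resource in each slot as a row of $A$ gives an instance of (7). For generic prices, Corollary 7 applies under arbitrary bursts and regime changes. It does not cover placement on individual servers, where hindsight optima are typically not unique.

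## 8 Conclusion

For admission problems with a sharp hindsight optimum, a constant number of planning and imitation rounds brings regret against hindsight within a factor $1+\varepsilon$ of its minimum, up to an additive constant. This holds under arbitrary correlation.

Two questions remain. Does Theorem 4 extend to three or more actions? What can replace sharpness in bin packing and VM placement, where the planner must choose among many optimal solutions?

## Appendix A. Proofs of Main Results

Write $\mathbb E_t$ for expectation given $\xi_{\le t}$ and the forecaster's randomness. By the independence required in §3.3, the label has the same law under $\mathbb E_t$ as it has given $\xi_{\le t}$ alone. We abbreviate $\ell(\rho)=\mathbb E_{q\sim\rho}\ell(q)$.

### A.1 Proof of Theorem 2

Fix $j$ and omit it from the notation. Set $o_t=\bar o_t=0$ when $j_t\ne j$. Let $\varphi'$ be the right derivative of $\varphi$, which is nondecreasing. We claim that, on every outcome,
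$$\varphi(n_T-n'_T)-\varphi(q-n'_T)\le\sum_t\varphi'(n_t-n'_t)\,(o_t-\bar o_t). \tag{8}$$

*Case $n_T\ge q$.* Then $\bar n_T\le\bar q$, so every $\bar o_t$ is zero. The left side of (8) is $\int_q^{n_T}\varphi'(x-n'_T)\,dx$. Split its range into the pieces $[n_{t-1},n_t]\cap[q,\infty)$, which have lengths $o_t$. On piece $t$ we have $x-n'_T\le n_t-n'_t$, because $n'$ is nondecreasing. This gives (8).

*Case $n_T<q$.* Now every $o_t$ is zero. Substituting $y=N_T-x$, the left side of (8) is $-\int_{\bar q}^{\bar n_T}\varphi'(\bar n'_T-y)\,dy$. The piece $[\bar n_{t-1},\bar n_t]\cap[\bar q,\infty)$ has length $\bar o_t$, and on it
$$\bar n'_T-y\ge\bar n'_t-\bar n_t=n_t-n'_t .$$
This again gives (8).

The factor $\varphi'(n_t-n_t')$ is known at time $t$. With exact forecasts, $\mathbb E_t[o_t-\bar o_t]=0$, so the right side of (8) has mean zero.

In general, the means in (2) integrate distribution functions over intervals of lengths $u_t$ and $1-u_t$. Hence $|\mathbb E_t[o_t-\bar o_t]|\le\delta_t$. If $|\varphi'|\le1$, summing over types gives a total error of at most $\sum_t\mathbb E\delta_t\le T\delta$. ∎

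### A.2 Proof of Theorem 3

Apply Theorem 2 with $\varphi=|\cdot|$ and $n'=n^\star$, and then use (1):
$$\mathbb E\|n_T-n_T^\star\|_1\le\mathbb E\|q^\dagger-n_T^\star\|_1+T\delta\le\kappa G+T\delta .$$
By Assumption 1(a,b), $\mathrm{Regret}(\pi)\le\mathbb E[R(n_T^\star)-R(n_T)]+c_0$. The Lipschitz property gives the bound.

*Simulated forecasts.* An empirical distribution function of $S$ independent samples has sup-norm error above $x$ with probability at most $2e^{-2Sx^2}$ (Massart, 1990). Integrating this bound, and adding the two errors, gives
$$\mathbb E\,\delta_t\le2\sqrt{\pi/(2S)}\le3/\sqrt S. \tag{9}$$
Take $S=9T^2$ at each of the $T$ steps.

*Learned forecasts.* This is the standard likelihood argument. Fix $t$, and let $a_h$ be the Hellinger affinity between predictor $h$ and the truth, averaged over prefixes. Markov's inequality for the square root of the likelihood ratio shows that $h$ is at least as likely as the truth with probability at most $a_h^{|\mathcal D|}$.

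By a union bound, with probability $1-p$ every selected predictor has $1-a_h\le\ln(T|\mathcal H|/p)/|\mathcal D|$. Its mean squared total variation error is at most $2(1-a_h)$, which gives the stated accuracy. ∎

### A.3 Proof of Theorem 4

Let $F^\star=F_{n_T^\star}$. We first show that imitation does not move the labels away from $F^\star$. Two further lemmas control the effect of trimming.

**Lemma 8.** *For each $k$, $\ \mathbb E\|H_k-F^\star\|^2\le\mathbb E\|F_k-F^\star\|^2+2T\delta$.*

*Proof.* Let $\varphi_\theta(z)=(1-\theta)z^++\theta(-z)^+$, which is convex and $1$-Lipschitz. Take $y\in[0,T]$ and a measurable family $v^\theta\in[0,T]$. Let $H(x)$ be the measure of $\{\theta:v^\theta>x\}$. Then
$$\int_0^T\big(H(x)-\mathbf 1\{y>x\}\big)^2dx\le2\int_0^1\varphi_\theta(v^\theta-y)\,d\theta, \tag{10}$$
with equality when $v^\theta$ is nondecreasing in $\theta$.

To verify this, note that
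$$H(x)^2\le2\int_{\{v^\theta>x\}}(1-\theta)\,d\theta,\qquad (1-H(x))^2\le2\int_{\{v^\theta\le x\}}\theta\,d\theta .$$
For a given $H(x)$, both integrals are smallest when $\{v^\theta>x\}$ is an upper interval, and equality then holds. Integrating the first inequality over $x\ge y$ and the second over $x<y$ proves (10).

For each $j$, take $y=n_T^\star(j)$ and apply (10) to $n_T^{k,\theta}(j)$. Next apply Theorem 2 with $\varphi_\theta$, for each $\theta$. Finally, apply the equality case of (10) to the quantiles $q^{k,\theta}(j)$. ∎

**Lemma 9.** *On each trace, every distribution $\rho$ on $\mathcal Q$ satisfies $\ell(\mu(F_\rho))\le(1+\gamma)\,\ell(\rho)$.*

*Proof.* Realize $\rho$ as the law of $q_u$, for $u$ uniform on $(0,1)$, ordered so that $Z(u)=\|q_u-q^\dagger\|_1$ is nonincreasing. Put $W(\sigma)=\int_0^\sigma Z(u)\,du$. By sharpness, $W(1)\le\kappa\,\ell(\rho)$.

Fix $\sigma\le1/4$. Replace $q_u$ by $q^\dagger$ for $u<\sigma$, and let $\tilde q$ be the mean of the resulting vector. Convexity, sharpness and $\ell(q^\dagger)=0$ give
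$$\ell(\tilde q)\le\ell(\rho)-W(\sigma)/\kappa. \tag{11}$$

We compare $\tilde q$ with the trimmed mean. Let $c=Z(\sigma)$ and $z_u=q_u(j)-q^\dagger(j)$. Since $|z_u|\le c$ for $u\ge\sigma$, clipping $z$ to $[-c,c]$ leaves its $\sigma$-trimmed mean unchanged.

The mean of the clipped variable is within $4\sigma c$ of its trimmed mean, because trimming removes mass $2\sigma$ from a range of width $2c$. It is also within $\sigma c$ of $\tilde q(j)-q^\dagger(j)$. Therefore
$$\|\mu_\sigma(F_\rho)-\tilde q\|_1\le5J\sigma c\le10J\big(W(\sigma)-W(\sigma/2)\big).$$

Write $\omega=1-1/\chi$. Combining the last display with (11) and the Lipschitz property gives
$$\ell(\mu_\sigma(F_\rho))\le\ell(\rho)+\frac\chi\kappa\big(\omega W(\sigma)-W(\sigma/2)\big).$$

Put $W_i=W(2^{-i-2})$. With the weights in (5), the errors telescope:
$$\sum_{i=0}^I\omega^{-i}(\omega W_i-W_{i+1})=\omega W_0-\omega^{-I}W_{I+1}\le\kappa\,\ell(\rho).$$
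The normalizing constant of the weights is at least $\omega^{-I}$. By convexity, $\ell(\mu(F_\rho))\le(1+\chi\omega^I)\,\ell(\rho)$. Finally, $\chi\omega^I\le\chi e^{-I/\chi}\le\gamma$. ∎

**Lemma 10.** *On each trace,*
$$\ell(\mu(H_k))\le(1+2\gamma)\,\ell(\rho_k)+\frac{\|H_k-F_k\|^2}{4\lambda}.$$

*Proof.* We have $\mu_\sigma(F)(j)=\int_0^Th_\sigma(F(j,x))\,dx$, where $h_\sigma(p)$ is $(p-\sigma)/(1-2\sigma)$ clipped to $[0,1]$. Thus $\mu$ has the same form, with a $2$-Lipschitz function $h$ that equals $0$ on $[0,\tau]$ and $1$ on $[1-\tau,1]$.

For $p,p'\in[0,1]$, $e\in\{0,1\}$ and $\eta\in(0,1]$, we claim that
$$|h(p')-h(p)|\le\eta|p-e|+\frac{4(p'-p)^2}{\eta\tau}. \tag{12}$$
If $p\in[\tau/2,1-\tau/2]$, then $|p-e|\ge\tau/2$, and (12) follows from
$$2|p'-p|\le\frac{\eta\tau}2+\frac{2(p'-p)^2}{\eta\tau}.$$
Otherwise, $h(p')\ne h(p)$ requires $|p'-p|\ge\tau/2$. In that case $2|p'-p|\le4(p'-p)^2/\tau$, so (12) holds again.

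Apply (12) with $p=F_k(j,x)$, $p'=H_k(j,x)$ and $e=\mathbf 1\{q^\dagger(j)>x\}$. Integrate over $x$ and sum over $j$. The terms $|p-e|$ add up to $\mathbb E_{q\sim\rho_k}\|q-q^\dagger\|_1\le\kappa\,\ell(\rho_k)$. Hence
$$\|\mu(H_k)-\mu(F_k)\|_1\le\eta\kappa\,\ell(\rho_k)+\frac4{\eta\tau}\|H_k-F_k\|^2 .$$
Take $\eta=\gamma/(L\kappa)$, so that $4L/(\eta\tau)=1/(4\lambda)$. The Lipschitz property and Lemma 9 finish the proof. ∎

**The regret bound.** Define
$$D_k=\mathbb E\|F_k-F^\star\|^2,\qquad E_k=\mathbb E\|H_k-F_k\|^2,\qquad \ell_k=\mathbb E\,\ell(\rho_k).$$
We have $\ell_0=0$. By (1) and (3), $D_0\le\kappa G$.

Let $Y_k=(F_k+H_k)/2$. The parallelogram identity and Lemma 8 give
$$\mathbb E\|Y_k-F^\star\|^2\le D_k-E_k/4+T\delta. \tag{13}$$

The point mass at $n_T^\star$ is feasible in (6). First-order optimality therefore gives, on each trace,
$$\lambda\big(\ell(\rho_{k+1})-\ell(n_T^\star)\big)\le2\langle F_{k+1}-Y_k,\,F^\star-F_{k+1}\rangle\le\|Y_k-F^\star\|^2-\|F_{k+1}-F^\star\|^2 .$$
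Taking expectations and using (1) and (13),
$$\lambda\ell_{k+1}+E_k/4\le\lambda G+D_k-D_{k+1}+T\delta .$$

Sum over $k<M$. Since $\ell_0=0\le\ell_M$ and $\kappa/(\lambda M)\le\gamma$,
$$\frac1M\sum_{k<M}\Big(\ell_k+\frac{E_k}{4\lambda}\Big)\le(1+\gamma)G+\frac{T\delta}\lambda .$$
Assumption 1(b) and Lemma 10 now yield
$$V^\dagger-V^\pi\le c_0+(1+2\gamma)\Big((1+\gamma)G+\frac{T\delta}\lambda\Big)\le c_0+(1+\varepsilon)G+\frac{2T\delta}\lambda .$$
Subtracting $G$ proves the regret bound. The bound on $M$ follows from (4) and $\tau\ge(\gamma/\chi)^\chi/8$.

**The simulation bound.** We define a randomized procedure that computes $\rho_k$ on a given trace. For $k=0$, it calls the planner. To compute $\rho_{k+1}$, it performs three steps.

1. Compute $\rho_k$ on the given trace.
2. For each $t$, sample $S$ complete traces conditional on $\xi_{\le t}$. Compute $\rho_k$ on each with fresh randomness. Use the resulting empirical distributions as the forecasts for all $\theta$.
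3. Run the balancing plans along the given trace and solve (6).

The randomness in step 2 is independent of the given trace and of the randomness in step 1. Given $\xi_{\le t}$, its samples are independent copies of the pair $(\xi,\rho_k)$. The conditions of §3.3 therefore hold. By (9), $\delta\le3/\sqrt S$ for every $k$ and $\theta$, and so $2T\delta/\lambda\le1$.

Sampling noise from earlier rounds needs no separate treatment. It is part of the label, and Theorem 2 allows arbitrary random labels. On the live trace, the policy needs only step 2 and the balancing plans, and both are available online.

Let $C_k$ be the number of optimizations used to compute $\rho_k$. Then $C_0=1$ and $C_{k+1}=(TS+1)C_k+1$, so $C_k\le(TS+2)^k$. An episode uses at most $TS\,C_{M-1}\le(TS+2)^M$ optimizations. Every simulated trace receives its own planner call, so the same bound covers simulator calls.

Each marginal of a sampled $\rho_k$ has at most $T+2$ atoms. Hence $\theta\mapsto n^{k,\theta}$ is piecewise constant with $O(T^2S)$ pieces, and the whole family can be computed explicitly. ∎

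### A.4 Proof of Theorem 5

Let $T=3b$ and $B=b$, and put $\beta=\alpha^{3/2}\le\alpha/4$. Consider three blocks of $b$ candidates:

- Block $X$ has ability $1-\beta$.
- Block $Y$ has ability $1-\alpha$.
- Block $Z$ has a common ability, equal to $1/2$ with probability $2\alpha$ and to $1$ otherwise.

The first instance presents the blocks in the order $X,Y,Z$. The second uses $X,Z,Y$. During $X$, the two instances have the same observations and the same conditional law of $N_T$. An order-blind policy therefore accepts the same expected number $x$ from $X$ in both.

*Case $x\le b/2$.* Use the first instance. Accepting all of $X$ shows that $G\le\beta b$. A unit of budget not spent on $X$ earns at most $1-\alpha$ in expectation, whether it is spent on $Y$ or saved for $Z$. Thus
$$V^\dagger-V^\pi\ge(\alpha-\beta)\frac b2\ge\frac{3}{8\sqrt\alpha}\,\beta b .$$

*Case $x>b/2$.* Use the second instance. Rejecting $X$, and taking $Z$ if it is high and $Y$ otherwise, shows that $G\le2\alpha^2b$. Each acceptance from $X$ loses $\beta$ when $Z$ is high. Thus
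$$V^\dagger-V^\pi\ge(1-2\alpha)\beta\frac b2\ge\frac7{32\sqrt\alpha}\,2\alpha^2b .$$

Both $3/8$ and $7/32$ exceed $1/5$. In each case the surplus is linear in $T$. ∎

### A.5 Proof of Theorem 6

We first check that a balanced split exists. The forecast mean of each excess $o_t(a)$ is a continuous nondecreasing function of the share $u_a$, and vanishes at zero. Add $\eta u_a$ to make these functions strictly increasing. The intermediate value theorem gives a common level at which their inverses sum to one. Let $\eta\downarrow0$ along a subsequence on which the splits converge.

Let $b_t$ be the common forecast mean. Then $|\mathbb E_to_t(a)-b_t|\le u_a\delta_t$ for each $a$.

Both $n_t(j_t,\cdot)$ and $n_t^\star(j_t,\cdot)$ sum to $N_t(j_t)$. Hence some action $a_t$, known at time $t$, satisfies $n_t(j_t,a_t)\le n_t^\star(j_t,a_t)$. For this action,
$$\sum_a\mathbb E_to_t(a)\le K\,\mathbb E_to_t(a_t)+(K+1)\delta_t .$$

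Fix a pair $(j,a)$ and consider the times at which $(j_t,a_t)=(j,a)$. The intervals $[n_{t-1}(j,a),n_t(j,a)]$ have disjoint interiors and lie in $[0,n_T^\star(j,a)]$. Therefore $\sum_to_t(a_t)\le\|(n_T^\star-q^\dagger)^+\|_1$. Summing the preceding display over $t$ gives
$$\mathbb E\|(n_T-q^\dagger)^+\|_1\le K\,\mathbb E\|(n_T^\star-q^\dagger)^+\|_1+(K+1)T\delta .$$

For two points of $\mathcal B$, the positive part of their difference has half its $\ell_1$ norm. By (1), $\mathbb E\|n_T-q^\dagger\|_1\le K\kappa G+2(K+1)T\delta$. The Lipschitz property and Assumption 1(b) finish the proof. ∎

### A.6 Proof of Corollary 7

We verify Assumption 1. Let $a_{\min}$ and $a_{\max}$ be the smallest and largest positive entries of $A$. Define
$$v(n)=\frac{\|(An-B)^+\|_1}{a_{\min}},\qquad R(n)=r^\top n-2v(n).$$
This function is concave and $L$-Lipschitz, with $L=1+2m\,a_{\max}/a_{\min}$. It equals the revenue at feasible counts, so (a) holds.

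*Execution.* Attempt to accept a type-$j$ request whenever $\lfloor n_t(j)\rfloor$ increases, and reject it if it does not fit. The attempts are worth at least $r^\top n_T-J$.

Charge each failed attempt to a resource with insufficient remaining capacity. Suppose resource $i$ receives $b_i\ge1$ charges. Its actual consumption exceeds $B_i-a_{\max}$, and each charged request asks for at least $a_{\min}$ of it. Thus
$$(An_T)_i\ge B_i-a_{\max}+a_{\min}b_i .$$
There are consequently at most $v(n_T)+m\,a_{\max}/a_{\min}$ failures, each costing at most one. So (b) holds with $c_0=J+m\,a_{\max}/a_{\min}$.

*Sharpness.* We use Hoffman's (1952) bound. For every matrix $P$ there is $\kappa\ge1$ such that, for all $x$ and all $w$ with $\{y:Py\le w\}$ nonempty, the $\ell_1$ distance from $x$ to that set is at most $\kappa\|(Px-w)^+\|_1$.

Let $q^\dagger$ solve (7). Apply the bound to the constraints of (7) together with $r^\top q\ge r^\top q^\dagger$. Their matrix depends only on $(A,r)$, and their solution set is $\{q^\dagger\}$. Every feasible $n^\circ$ therefore satisfies
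$$\|n^\circ-q^\dagger\|_1\le\kappa\,r^\top(q^\dagger-n^\circ).$$

Given $n\in\mathcal B$, process the violated resources in turn, reducing coordinates that use each resource until its constraint holds. This produces a feasible $n^\circ\le n$ with $\|n-n^\circ\|_1\le v(n)$. Hence
$$R(q^\dagger)-R(n)\ge r^\top(q^\dagger-n^\circ)+v(n)\ge\frac{\|n^\circ-q^\dagger\|_1}{\kappa}+\|n-n^\circ\|_1\ge\frac{\|n-q^\dagger\|_1}\kappa .$$
So $q^\dagger$ maximizes $R$ and (c) holds. The constants $L,\kappa,c_0$ depend only on $(A,r)$, and Theorems 3 and 4 give the two claims. ∎
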